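# Exact conditions for stochastic string stability of homogeneous platoons over lossy and noisy channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize stochastic string stability for homogeneous linear predecessor-following platoons with a constant time headway. The links carry additive noise and may also lose, scale or delay data. The channel states are independent across links, stationary and exponentially mixing, which includes bursty Markov losses, and each receiver acts linearly on the local spacing error. For mean square stable local loops and every $1\le p\le\infty$, we give necessary and sufficient conditions for $\mathcal L_p$-mean $\mathcal L_\infty$-variance string stability, and we find the limiting error variance. The conditions involve the averaged transfer function and the spectral radius of a positive integral operator. For additive white noise alone, the result extends the theorem of Vargas, Gordon, Peters and Maass from $p=2$ to all $p$ and corrects it in a boundary case. For i.i.d. packet loss, it yields an explicit scalar test.

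*Keywords:* String stability, Vehicular platooning, Packet loss, Markov jump systems, Additive noise.

## 1 Introduction

A platoon is string stable when the effect of disturbances on the spacing errors has a bound that does not depend on the number of vehicles. The deterministic theory of this property is well developed [2]. Wireless links, however, add noise to the transmitted data, and they drop or delay packets, often in bursts. One must then control the fluctuations of the errors as well as their means.

The closest work to ours is that of Vargas, Gordon, Peters and Maass [1]. They introduced $\mathcal L_p$-mean $\mathcal L_q$-variance string stability and mean square string stability, and applied them to additive white noise channels with $(p,q)=(2,\infty)$. Their Theorem 6 states that both properties hold exactly when the closed-loop transfer function $T$ is stable and $|T(e^{j\omega})|<1$ at all nonzero frequencies. Other exponents and other channel models are left open. An extension to a predecessor-leader topology, still with additive noise, appears in [3].

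For lossy channels, Gordon, Vargas and Peters [4] characterize the mean square stability of a finite platoon under i.i.d. losses and discuss string stability through simulations. String stability of the expected trajectory is treated in [5], and the steady-state response under random delays in [6]. Sufficient conditions for $\mathcal L_2$ string stability in expectation are obtained in [7] for packet loss and in [8] for random delays, using hybrid models. To our knowledge, no exact criterion was available for bounding both mean and variance, uniformly in time and platoon length, over such channels.

We obtain one for homogeneous linear platoons with independent, stationary, exponentially mixing channels and error-driven receivers. Our contributions are as follows.

(1) For mean square stable local loops and every $p\in[1,\infty]$, we give necessary and sufficient conditions for string stability and a formula for the limiting variance (Theorem 3). A random channel moves power between frequencies, and an integral operator $\mathcal Q$ describes the accumulated effect. Its spectral radius must be less than one. This does not follow from mean square stability together with string stability of the mean.

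(2) For the model of [1], we settle every $p$ (Corollary 4). The conditions of [1] need one addition: $1-|T|^2$ must vanish to order at most four at zero frequency. We give a platoon that meets those conditions although the variance of its $i$-th error grows like $i^{1/6}$. We also give a platoon that is string stable only for $p=2$.

(3) For i.i.d. channels that enter the loop through one scalar product, the spectral condition becomes a single inequality (Corollary 5).

We use several classical ideas: the spectral description of randomly time-varying filters [9], the Birman–Schwinger splitting of a positive operator, Littlewood's subordination argument [10], and estimates for convolution powers from the theory of difference schemes [11,12].

Sections 2–4 contain the notation, the model and the definitions. Section 5 states the results, Section 6 gives examples, and Section 7 concludes. The proofs are in the appendices.

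## 2 Notation and preliminaries

Expectation is denoted by $\mathcal E$, the mean and covariance of $x(k)$ by $\mu_x(k)$ and $P_x(k)$, and the spectral radius by $\rho$. The norms $\|\cdot\|_p$ of vectors and $\|\cdot\|_{\mathcal L_p}$ of signals are the usual ones. For a covariance matrix, $\|\cdot\|_\infty$ is the largest eigenvalue. For a transfer function, $\|\cdot\|_2$ is the $L^2$ norm on the unit circle.

Frequencies lie in $[-\pi,\pi]$. We write $\int f$ for $\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$, $|W|$ for $|W(e^{j\omega})|$, and $\hat f(\omega)=\sum_kf(k)e^{-j\omega k}$. The constants $c>0$ and $\lambda\in(0,1)$ may change between occurrences. They never depend on time, vehicle index, platoon length, initial state or input size.

For a real process $v$ on $\mathbb Z$ and an even integrable function $\phi\ge0$, we write $v\preceq\phi$ if
$$\mathcal E\Big|\sum_k f(k)v(k)\Big|^2\le\int|\hat f|^2\phi$$
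for all finitely supported real $f$, and hence for all summable $f$. This implies $\mathcal Ev(k)^2\le\int\phi$ for every $k$. Equality holds when $v$ has zero mean and is wide-sense stationary with spectrum $\phi$. If $v\preceq\phi$ and $v'\preceq\phi'$, then $v+v'\preceq2(\phi+\phi')$. The factor 2 can be dropped for orthogonal processes.

We use three standard facts.

**(F1)** (Krein–Rutman [13].) If a compact positive operator on $L^2$ has spectral radius $\rho>0$, then it and its adjoint have nonnegative eigenfunctions with eigenvalue $\rho$.

**(F2)** (Schur's test.) If all absolute row and column sums of a matrix are at most $c$, then its norm on every $\ell^p$ is at most $c$.

**(F3)** (van der Corput [14, Ch. VIII].) Let $\psi$ and $a$ be smooth on an interval, with $\psi$ real, $|\psi''|\ge\mu>0$, and $a$ zero at the endpoints. Then $|\int ae^{j\psi}|\le c\mu^{-1/2}\int|a'|$, with $c$ absolute.

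## 3 Platoon over lossy and noisy channels

A leader, with index $0$, is followed by $N$ identical vehicles with positions $y_i$. As in [1], the tracking error and its noisy measurement are
$$\zeta_i=y_{i-1}-Hy_i,\qquad e_i=\zeta_i+d_i,\qquad H(z)=1+h-hz^{-1},$$
where $h>0$ is the time headway. Let $L=GK$ be the product of plant and controller, and let $u_i$ be the controller input, so that $y_i=Lu_i$. The leader tracks a virtual reference without any channel, so $u_0=\zeta_0$.

In [1], $u_i=e_i$. Here $u_i$ is produced by a receiver that depends on a random channel state $\theta_i(k)$:
$$s_i(k+1)=A^r_{\theta_i(k)}s_i(k)+B^r_{\theta_i(k)}e_i(k),\qquad u_i(k)=C^r_{\theta_i(k)}s_i(k)+D^r_{\theta_i(k)}e_i(k).\tag{1}$$
This includes:

- random gains and the to-zero strategy, $u_i(k)=\theta_i(k)e_i(k)$;
- the to-hold strategy, $u_i(k)=\theta_i(k)e_i(k)+(1-\theta_i(k))u_i(k-1)$;
- bounded random delays, $u_i(k)=e_i(k-\theta_i(k))$.

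The first two are error compensation strategies used in [4]. Strategies that cannot be written in the form (1) are not covered.

Let $(A_L,B_L,C_L)$ be a minimal realization of $L$, with state $\chi_i$ in vehicle $i$. Following [1], we remove the cruising motion by setting $\xi_i=\chi_{i-1}-H\chi_i$. Then
$$\xi_i(k+1)=A_L\xi_i(k)+B_L\big[u_{i-1}(k)-(1+h)u_i(k)+hu_i(k-1)\big],\qquad\zeta_i=C_L\xi_i.\tag{2}$$
With $x_i(k)=(\xi_i(k),u_i(k-1),s_i(k))$, equations (1) and (2) take the form
$$\begin{aligned}x_i(k+1)&=A_{\theta_i(k)}x_i(k)+Bu_{i-1}(k)+E_{\theta_i(k)}d_i(k),\\ u_i(k)&=C_{\theta_i(k)}x_i(k)+D_{\theta_i(k)}d_i(k),\qquad k\ge0.\end{aligned}\tag{3}$$
We write $\mathbf x=(x_1,\dots,x_N)$. The following assumption is in force throughout.

**Assumption 1.**

a) $L$ is rational and strictly proper, with at least two poles at $z=1$. The matrices in (1) are bounded measurable functions of the channel state.

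b) The $\theta_i$ are independent copies of a strictly stationary process $\theta$ on $\mathbb Z$ that is exponentially mixing. That is,
$$|\operatorname{cov}(X,Y)|\le c\lambda^g(\mathcal EX^2\,\mathcal EY^2)^{1/2}$$
whenever $X$ depends only on $(\theta(l))_{l\le k}$ and $Y$ only on $(\theta(l))_{l\ge k+g}$.

c) Each $d_i$ has zero mean and is wide-sense stationary with spectrum $P_d\Phi$. The function $\Phi$ is fixed, continuous and positive, with $\int\Phi=1$.

d) The initial state $\mathbf x(0)$ has finite second moments. The quantities $\mathbf x(0),d_1,\dots,d_N$ are mutually uncorrelated, and jointly independent of the channel states.

e) The leader error $\zeta_0$ is deterministic and tends to zero.

Part b) holds for i.i.d. sequences and for stationary, irreducible, aperiodic finite Markov chains, such as the Gilbert–Elliott channel. The model of [1] is the case $u_i=e_i$, $\Phi=1$.

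## 4 String stability for platoons with random channels

The local loop is *internally mean square stable* if
$$\mathcal E\|A_{\theta(k-1)}\cdots A_{\theta(0)}\|^2\le c\lambda^k\qquad(k\ge1).\tag{C0}$$
For a finite Markov chain with transition probabilities $p_{ab}$, this means that the matrix whose $(b,a)$ block is $p_{ab}A_a\otimes A_a$ has spectral radius below one [15].

**Definition 1.** Let $1\le p\le\infty$ and $a_p=\|\zeta_0\|_{\mathcal L_p}+\|\mu_{\mathbf x}(0)\|_p$. The platoon is *$\mathcal L_p$-mean $\mathcal L_\infty$-variance string stable* if (C0) holds and there are constants $c,c'$ such that
$$\|\mu_{\zeta_i}\|_{\mathcal L_p}\le c\,a_p,\qquad\|P_{\zeta_i}\|_{\mathcal L_\infty}\le c\big(P_d+\|P_{\mathbf x}(0)\|_\infty\big)+c'a_p^2\tag{4}$$
for all $N$, all $i\le N$, and all $\zeta_0$, $P_d$ and $\mathbf x(0)$.

**Definition 2.** Such a platoon is *mean square string stable* if, in addition, $\lim_{i\to\infty}\lim_{k\to\infty}\mu_{\zeta_i}(k)$ and $\lim_{i\to\infty}\lim_{k\to\infty}P_{\zeta_i}(k)$ exist and are finite.

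These adapt the definitions of [1]. The term $c'a_p^2$ is needed because a random channel turns deterministic inputs into random errors. For the model of [1], we show that one can take $c'=0$ and that (C0) follows from (4), so the notions agree there.

In [1] the gains are class-$\mathcal K$ functions. Our necessity proofs apply unchanged to such gains. Finite exponents $q$ for the variance are not considered, because a constant positive noise variance has infinite $\mathcal L_q$ norm.

## 5 String stability analysis

We first let time grow with the vehicle index fixed, and then let the index grow. The uniform transient bounds come last.

### 5.1 Analysis for $k\to\infty$

By linearity, with all signals extended by zero to $k<0$,
$$u_i=\mathbf T_iu_{i-1}+\mathbf S_id_i+\mathbf F_ix_i(0),\qquad\zeta_i=\mathbf R_iu_{i-1}+\mathbf U_id_i+\mathbf Z_ix_i(0).\tag{5}$$
The bold operators depend only on $\theta_i$. We omit the index for a generic copy.

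Each $\mathbf W\in\{\mathbf T,\mathbf S,\mathbf R,\mathbf U\}$ has a random causal kernel, $(\mathbf Wv)(k)=\sum_{l\le k}w(k,l)v(l)$. Its mean is time invariant, with transfer function
$$W(z)=\sum_{k\ge0}\mathcal Ew(k,0)\,z^{-k}.$$
In particular $T$ is strictly proper. If $u_i=e_i$, then $T=R=L/(1+LH)$, $S=1-HT$ and $U=-HT$.

The fluctuation of $\mathbf W$ is described by
$$\Gamma_W(\omega,\nu)=\sum_{n\in\mathbb Z}\ \sum_{a,b\ge0}\operatorname{cov}\big(w(n,n-a),w(0,-b)\big)\,e^{j\nu(n-a+b)-j\omega n}.\tag{6}$$
This is the spectrum, at frequency $\omega$, of the response of $\mathbf W-W$ to the input $e^{j\nu k}$. Define
$$(\Pi_W\phi)(\omega)=|W(e^{j\omega})|^2\phi(\omega)+\frac1{2\pi}\int_{-\pi}^{\pi}\Gamma_W(\omega,\nu)\phi(\nu)\,d\nu.$$

**Lemma 1.** *Assume (C0).*

*(a) Each $W$ is analytic on a neighborhood of $\{|z|\ge1\}$, and each $\Gamma_W$ is nonnegative and real analytic. Let $v$ be independent of $\theta$. If $v$ has zero mean and spectrum $\phi$, then $\mathbf Wv$ has spectrum $\Pi_W\phi$. If $v\preceq\phi$, then $\mathbf Wv\preceq\Pi_W\phi$.*

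*(b) We have $T=SL$ and $R=L(1-HT)$. Moreover, $\Gamma_T(\omega,\nu)\le c\omega^4$ and $(\Pi_S\Phi)(\omega)\le c\omega^4$.*

*(c) As $k\to\infty$, $\mu_{\zeta_i}(k)$ tends to zero and $P_{\zeta_i}(k)$ tends to*
$$P^\infty_{\zeta_i}=\int\big(\Pi_R\phi_{i-1}+P_d\Pi_U\Phi\big),\qquad\text{where}\quad\phi_0=0,\quad\phi_i=\Pi_T\phi_{i-1}+P_d\Pi_S\Phi.\tag{7}$$

Let $t$ be the impulse response of $T$. By part (b), $1-HT$ has at least a double zero at $z=1$. Hence $\sum_kt(k)=1$ and $\sum_kkt(k)=h$. With the central moments $\kappa_n=\sum_k(k-h)^nt(k)$, we obtain
$$e^{jh\omega}T(e^{j\omega})=1-\tfrac12\kappa_2\omega^2+\tfrac j6\kappa_3\omega^3+O(\omega^4),\qquad|T|^2=1-\kappa_2\omega^2+O(\omega^4).\tag{8}$$

### 5.2 Analysis for $N\to\infty$

The first condition concerns the averaged dynamics:
$$|T(e^{j\omega})|^2\le1-c\omega^4\quad\text{on }[-\pi,\pi],\text{ for some }c>0.\tag{C1}$$
Equivalently, $|T|<1$ for $0<|\omega|\le\pi$, and $1-|T|^2$ vanishes to order at most four at zero. Under (C0) and (C1), Lemma 1(b) shows that
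$$(\mathcal Qf)(\omega)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Gamma_T(\omega,\nu)}{1-|T(e^{j\omega})|^2}\,f(\nu)\,d\nu$$
has a bounded nonnegative kernel. It is therefore a compact positive operator on $L^2$. The second condition is
$$\rho(\mathcal Q)<1.\tag{C2}$$

**Theorem 2.** *Assume (C0) and $P_d>0$. The sequence $P^\infty_{\zeta_i}$ is nondecreasing. It is bounded if and only if (C1) and (C2) hold, and its limit is then*
$$P_\infty=\int\big(\Pi_R\phi_\infty+P_d\Pi_U\Phi\big),\qquad\phi_\infty=P_d\,(I-\mathcal Q)^{-1}\frac{\Pi_S\Phi}{1-|T|^2}.\tag{9}$$

Power moved from frequency $\nu$ to frequency $\omega$ is passed down the string with factors $1,|T|^2,|T|^4,\dots$, and each later channel can move it again. Condition (C2) says that these successive generations die out.

### 5.3 String stability conditions

The exponent $p$ enters through one further condition:
$$p=2,\quad\text{or}\quad\kappa_2>0,\quad\text{or}\quad\kappa_2=\kappa_3=0.\tag{C3}$$

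**Theorem 3.** *Under Assumption 1, for each $1\le p\le\infty$ the following are equivalent:*

*(i) the platoon is $\mathcal L_p$-mean $\mathcal L_\infty$-variance string stable;*

*(ii) the platoon is mean square string stable, with exponent $p$;*

*(iii) conditions (C0), (C1), (C2) and (C3) hold.*

*In that case the limiting mean is zero and the limiting variance is given by (9).*

Each condition concerns one vehicle and one channel, and none depends on $\Phi$. Below, $M$ is a spectral factor with $|M|^2=1-|T|^2$.

**Corollary 4.** *Let $u_i=e_i$ and $\Phi=1$, as in [1]. The bounds (4) hold if and only if $T$ is stable and (C1) and (C3) hold. They then hold with $c'=0$, and*
$$P_\infty=JP_d,\qquad J=\|S/M\|_2^2-1.$$

The value of the limit is the one found in [1]. When $\kappa_2>0$, the conditions of [1] are correct and in fact give string stability for every $p$. When $\kappa_2=0$, they can fail to be sufficient even for $p=2$ (Example 1).

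Now let $\theta(k)$ be i.i.d., real and bounded, with mean zero and variance $\sigma^2>0$. Suppose that the loop is time invariant apart from one scalar input $\eta(k)=\theta(k)\varsigma(k)$, where $\varsigma(k)$ is a fixed linear combination of $x(k)$ and $d(k)$. After centering the loss indicator, both the to-zero and the to-hold strategy have this form. Put $v=u_{i-1}$, and let $W_{ab}$ be the transfer function from $b$ to $a$ when $\eta$ is treated as an external input. Then $T=W_{uv}$.

**Corollary 5.** *This platoon is $\mathcal L_p$-mean $\mathcal L_\infty$-variance string stable if and only if $\rho(\mathcal EA_\theta)<1$, conditions (C1) and (C3) hold, and*
$$\sigma^2\Big(\|W_{\varsigma\eta}\|_2^2+\|W_{\varsigma v}W_{u\eta}/M\|_2^2\Big)<1.\tag{10}$$
*For $u_i=(1+\theta_i)e_i$, inequality (10) reads $\sigma^2J<1$. If also $\Phi=1$, the limiting variance of a string stable platoon is*
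$$P_\infty=\frac{(1+\sigma^2)J}{1-\sigma^2J}\,P_d.$$

For the to-zero strategy with loss probability $\varepsilon$, normalize the controller gain so that $1+\theta\in\{0,1/(1-\varepsilon)\}$. Then $\sigma^2=\varepsilon/(1-\varepsilon)$, and the last two statements become
$$\varepsilon<\frac1{\|S/M\|_2^2},\qquad P_\infty=\frac{JP_d}{1-\varepsilon\|S/M\|_2^2}.\tag{11}$$
Thus the norm that gives the limiting variance in [1] also gives the critical loss probability for a given averaged loop.

## 6 Examples

All examples have $G=1/(z-1)^2$ and white noise. In the first two, $u_i=e_i$ and we prescribe $T$, of relative degree two, with $T(1)=1$ and $T'(1)=-h$. Then $S=1-HT$ has a double zero at $z=1$, and the proper controller $K=(z-1)^2T/S$ realizes $T$.

**Example 1 (the conditions of [1] are not sufficient).** Take $h=5$ and
$$T(z)=z^{-5}\Big(1+\frac{(z-1)^6}{64z^3}\Big).$$
This $T$ is stable, and $|T|=1-\sin^6(\omega/2)<1$ for $0<|\omega|\le\pi$. All hypotheses of [1, Theorem 6] are met. By (7),
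$$P^\infty_{\zeta_i}=P_d\Big(\|HT\|_2^2+\sum_{l=1}^{i-1}\|ST^l\|_2^2\Big).$$
Since $|S|\sim15\omega^2$ at zero, Laplace's method gives
$$\|ST^l\|_2^2\sim\frac{225}{2\pi}\int_{\mathbb R}\omega^4e^{-l\omega^6/32}\,d\omega=c_0\,l^{-5/6},\qquad c_0>0.$$
Hence $P^\infty_{\zeta_i}\sim6c_0P_d\,i^{1/6}$. The spectra are bounded in $i$ at each frequency, as shown in [1], but their limit is not integrable.

**Example 2 (the exponent matters).** Take $h=7$ and
$$T(z)=z^{-4}\Big(1-\frac{(z-1)^4}{16z^2}\Big)\frac{2-z}{2z-1}.$$
Here $|T|=1-\sin^4(\omega/2)$, so (C1) holds and $\kappa_2=0$. The group delay is $4+3/(5-4\cos\omega)=7-6\omega^2+O(\omega^4)$, so $\kappa_3=12$. The platoon is string stable for $p=2$ and for no other $p$.

**Example 3 (packet loss).** Take $h=2$, $L=z/(2(z-1)^2)$, and the normalized to-zero strategy. The zero at the origin is regarded as part of the discretized plant, as in [1]. Then
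$$T=\frac1{2z-1},\qquad\kappa_2=2,\qquad\|HT\|_2^2=\frac73,\qquad|S/M|^2=2|e^{j\omega}-1|^2.$$
The mean dynamics do not depend on $\varepsilon$. Condition (C0) reads $\frac73\sigma^2<1$ (Appendix D), that is, $\varepsilon<3/10$. Since $\|S/M\|_2^2=4$, the platoon is string stable exactly when $\varepsilon<1/4$, and then $P_\infty=3P_d/(1-4\varepsilon)$. For $1/4\le\varepsilon<3/10$, every finite platoon is mean square stable and the mean is string stable, yet the variances are unbounded along the string.

## 7 Conclusions and future work

Under Assumption 1, stochastic string stability is decided by internal stability, two conditions on the averaged transfer function, and the spectral radius of $\mathcal Q$. The proofs use the independence of different links and the fact that all vehicles are alike. Exact criteria for spatially correlated losses and for heterogeneous platoons are natural next problems.

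## Appendix A. Proof of Lemma 1

Given the channel states, all signals are affine in $(\mathbf x(0),d_1,\dots,d_N)$. Their first two moments are therefore unchanged if this family is replaced by a Gaussian one with the same first two moments. In all the appendices we may thus assume that $\mathbf x(0)$, the $d_i$ and the $\theta_i$ are mutually independent. Note that $u_{i-1}$ is independent of $(\theta_i,d_i)$.

**Part (a).** The entry $w(k,l)$ depends only on $\theta(l),\dots,\theta(k)$. By (C0), stationarity and boundedness of the matrices,
$$(\mathcal Ew(k,l)^2)^{1/2}\le c\lambda^{k-l}.\tag{A.1}$$
This gives the analyticity of $W$. The same bound, with $l=0$, holds for the entries of $\mathbf F$ and $\mathbf Z$.

Let $k\le k'$ and $g=\max(l'-k,0)$. By mixing if $g>0$, and by Cauchy–Schwarz if $g=0$, the covariance of $w(k,l)$ and $w(k',l')$ is at most $c\lambda^{(k-l)+(k'-l')+g}$ in modulus. Since $k'-k\le(k'-l')+g$, replacing $\lambda$ by its square root gives
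$$|\operatorname{cov}(w(k,l),w(k',l'))|\le c\lambda^{(k-l)+(k'-l')+|k-k'|}.\tag{A.2}$$
Thus (6) converges on a complex neighborhood of $\mathbb R^2$, and $\Gamma_W$ is real analytic. It is nonnegative because it is a spectrum in $\omega$. It is also invariant under $(\omega,\nu)\mapsto(-\omega,-\nu)$, so $\Pi_W$ preserves evenness.

Let $v$ have zero mean, spectrum $\phi$ and autocovariance $r_v$. By independence, $Wv$ and $(\mathbf W-W)v$ are orthogonal. The latter has autocovariance
$$\sum_{a,b\ge0}\operatorname{cov}\big(w(n,n-a),w(0,-b)\big)\,r_v(n-a+b).$$
Taking Fourier transforms shows that $\mathbf Wv$ has spectrum $\Pi_W\phi$.

Now suppose only that $v\preceq\phi$. We have $\sum_kf(k)(\mathbf Wv)(k)=\sum_lf_\theta(l)v(l)$, where $f_\theta(l)=\sum_kf(k)w(k,l)$ is almost surely summable. Given $\theta$, the second moment of this sum is at most $\int|\hat f_\theta|^2\phi$, which is its value for an input with spectrum $\phi$. Averaging over $\theta$ gives $\mathbf Wv\preceq\Pi_W\phi$.

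**Part (b).** From zero initial state, with predecessor input $v$, equation (2) gives $\zeta=L(v-Hu)$, and so $e=d+Lv-LHu$. The receiver therefore responds to $v$ exactly as it does to $d=Lv$. We obtain the identities of causal kernels
$$\mathbf T=\mathbf SL,\qquad\mathbf R=L(1-H\mathbf T),\qquad\mathbf U=-LH\mathbf S.$$
Taking means gives $T=SL$ and $R=L(1-HT)$, first as power series in $z^{-1}$ and then by analytic continuation.

Put $\nabla=1-z^{-1}$ and write
$$LH=\frac{\mathsf n}{\nabla^2\mathsf d},\qquad\mathsf n(1)\ne0,\tag{A.3}$$
where $\mathsf n,\mathsf d$ are polynomials in $z^{-1}$. Then $\mathsf n(\mathbf T-T)=-\nabla^2\mathsf d(\mathbf R-R)$ and $\mathsf n\mathbf S=-\nabla^2\mathsf d\,\mathbf U$. Comparing output spectra at frequency $\omega$ gives
$$|\mathsf n|^2\Gamma_T=|\nabla|^4|\mathsf d|^2\Gamma_R,\qquad|\mathsf n|^2\Pi_S\Phi=|\nabla|^4|\mathsf d|^2\Pi_U\Phi.$$
These prove the two bounds near $\omega=0$. Elsewhere they follow from boundedness.

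**Part (c).** Let the noises act at all times $k\in\mathbb Z$, and define $u_0^\circ=0$ and
$$u_i^\circ=\mathbf T_iu_{i-1}^\circ+\mathbf S_id_i,\qquad\zeta_i^\circ=\mathbf R_iu_{i-1}^\circ+\mathbf U_id_i.$$
The two terms in each sum are orthogonal and have zero mean. By (a), $u_i^\circ$ has spectrum $\phi_i$ and $\zeta_i^\circ$ has the variance in (7).

If $v$ is independent of $\theta$, then (A.1) and Minkowski's inequality give
$$\big(\mathcal E(\mathbf Wv)(k)^2\big)^{1/2}\le c\sum_{l\le k}\lambda^{k-l}\big(\mathcal Ev(l)^2\big)^{1/2}.$$
So $\mathbf W$ preserves the property of being bounded and tending to zero in mean square. The differences $u_i-u_i^\circ$ and $\zeta_i-\zeta_i^\circ$ are driven by $u_{i-1}-u_{i-1}^\circ$, by the noise at negative times, and by $x_i(0)$. By induction on $i$, they tend to zero in mean square. ∎

## Appendix B. Proof of Theorem 2

The operators in (7) are positive. Hence $\phi_i$ increases to a limit $\phi_\infty$ with values in $[0,\infty]$, and $P_{\zeta_i}^\infty$ is nondecreasing.

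We first record that
$$\kappa_2=0\ \Longrightarrow\ R(1)\ne0\text{ and }S\text{ has a zero of order exactly two at }z=1.\tag{B.1}$$
Indeed, $HT=1-R/L$. If $R(1)=0$, or if $L$ has more than two poles at $1$, then
$$|T|^2=\frac{1+O(|\omega|^3)}{|H|^2},\qquad\text{where}\quad|H|^2=1+2h(1+h)(1-\cos\omega).$$
By (8), this gives $\kappa_2=h(1+h)>0$. Since $S=T/L$ and $T(1)=1$, (B.1) follows.

*Sufficiency.* Under (C1) and (C2), the series
$$\phi^\star=\sum_{n\ge0}\mathcal Q^n\frac{\omega^4}{1-|T|^2}$$
converges in $L^2$. Its sum is even and nonnegative, and it satisfies
$$\phi^\star=\Pi_T\phi^\star+\omega^4\quad\text{almost everywhere}.\tag{B.2}$$
Lemma 1(b) and induction give $\phi_i\le cP_d\phi^\star$. Thus $\phi_\infty\in L^2$, and monotone convergence in (7) gives (9).

*Necessity of (C1).* Suppose the variances are bounded. By (7),
$$\int|R|^2\phi_\infty<\infty,\qquad\phi_\infty\ge P_d(\min\Phi)\,|S|^2\sum_{l\ge0}|T|^{2l}.$$
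We have $S\not\equiv0$ because $T(1)=1$. We have $R\not\equiv0$ because $HT$ is strictly proper. Both functions therefore have finitely many zeros on the unit circle. It follows that $\phi_\infty<\infty$ and $|T|<1$ almost everywhere, and that
$$\int\frac{|RS|^2}{1-|T|^2}<\infty.\tag{B.3}$$

Suppose $|T|=1$ at some $\omega_0\ne0$. There $|H|>1$, so $1-HT\ne0$. The identity $R=L(1-HT)$ excludes a pole of $L$ at this point, and $T=SL$ excludes a zero of $L$ or $S$. So $RS\ne0$ at $\omega_0$, while the analytic function $1-|T|^2$ vanishes. This contradicts (B.3).

Suppose next that $1-|T|^2$ vanishes to order greater than four at zero. Since it is even, the order is at least six, and $\kappa_2=0$. By (B.1), the integrand in (B.3) is at least $c\omega^{-2}$ near zero. This is again a contradiction, so (C1) holds.

*Necessity of (C2).* Monotone convergence gives, almost everywhere,
$$\phi_\infty=\mathcal Q\phi_\infty+b,\qquad b=\frac{P_d\Pi_S\Phi}{1-|T|^2}>0.$$
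We do not yet know that $\phi_\infty$ is integrable, so we use a truncation.

Suppose $\rho=\rho(\mathcal Q)\ge1$. Then $\Gamma_T\not\equiv0$, so $\Gamma_T>0$ almost everywhere by analyticity. Let $\psi$ and $\psi^*$ be the eigenfunctions of $\mathcal Q$ and its adjoint given by (F1). Positivity of the kernel makes both positive almost everywhere.

For $n\in\mathbb N$, put $f=\min(\phi_\infty,n\psi)\in L^2$. Then
$$\rho^{-1}\mathcal Qf\le\min(\phi_\infty-b,\,n\psi)\le f.$$
The two outer functions have the same integral against $\psi^*$, so equality holds almost everywhere. Since $b>0$, this forces $n\psi\le\phi_\infty$ almost everywhere. Letting $n\to\infty$ contradicts the finiteness of $\phi_\infty$. ∎

## Appendix C. Proof of Theorem 3

By definition, (ii) implies (i). Steps 1–3 show that (iii) implies (4). The limits then follow from Lemma 1(c) and Theorem 2, so (iii) implies (ii). Step 4 shows that (i) implies (iii).

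**Step 1: powers of $T$.** Let $t_l$ be the impulse response of $T^l$, with $t_0$ the unit impulse. We claim that (C1) and (C3) imply
$$\|T^lv\|_{\mathcal L_p}\le c\|v\|_{\mathcal L_p},\qquad\Big\|\sum_{l\ge0}b_lt_l\Big\|_{\mathcal L_p}\le c\|b\|_p\tag{C.1}$$
for all $l$, all $v$ and all finitely supported $b$.

For $p=2$, the first bound follows from $|T|\le1$. For the second we use Littlewood's argument [10]. Since $T$ is strictly proper, every causal $f$ satisfies
$$\|b_0t_0+Tf\|_{\mathcal L_2}^2=b_0^2+\|Tf\|_{\mathcal L_2}^2\le b_0^2+\|f\|_{\mathcal L_2}^2.$$
Apply this with $f=\sum_{l\ge1}b_lt_{l-1}$ and iterate.

For $p\ne2$ we follow the method of [11]. Put $m=1$ if $\kappa_2>0$, and $m=2$ if $\kappa_2=\kappa_3=0$. By (8), (C1) and analyticity, $g(\omega)=e^{jh\omega}T(e^{j\omega})$ satisfies
$$|g|\le e^{-c\omega^{2m}},\qquad|g'|\le c|\omega|^{2m-1},\qquad|g''|\le c\,\omega^{2m-2}$$
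on $[-\pi,\pi]$. For $l\ge1$ put $\tau_l=l^{1/(2m)}$. Then $\int|g^l|\le c/\tau_l$, and
$$\int|(g^l)''|\le c\int\big(l\omega^{2m-2}+l^2\omega^{4m-2}\big)e^{-cl\omega^{2m}}\le c\tau_l.$$
Integrate $t_l(k)=\int g^le^{j(k-hl)\omega}$ by parts twice. The boundary terms cancel, because $g^le^{j(k-hl)\omega}$ and $(g^l)'e^{j(k-hl)\omega}$ are $2\pi$-periodic. Combining the two integral bounds gives
$$|t_l(k)|\le\frac{c\,\tau_l}{\tau_l^2+(k-hl)^2}.$$
Hence $\sup_l\sum_k|t_l(k)|<\infty$, which proves the first bound in (C.1).

Now fix $k\ge1$ and sum over $l$. By strict properness, only $1\le l\le k$ contribute. Each term with $l\le k/(2h)$ is at most $ck^{-3/2}$. For the other terms, $\tau_l$ is comparable to $\tau_k$, so their sum is at most
$$c\sum_l\frac{\tau_k}{\tau_k^2+(k-hl)^2}\le c.$$
Thus $\sup_k\sum_l|t_l(k)|<\infty$, and (F2) proves the second bound.

**Step 2: mean of the tracking error.** Let $\bar u_i$ and $\bar\zeta_i$ be the conditional means given $\mathbf x(0)$. Let $F=\mathcal E\mathbf F$ and $Z=\mathcal E\mathbf Z$, whose entries decay exponentially. By (5) and independence,
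$$\bar u_i=T^i\zeta_0+\sum_{l=0}^{i-1}T^lFx_{i-l}(0),\qquad\bar\zeta_i=R\bar u_{i-1}+Zx_i(0).$$
Apply (C.1) to each of the finitely many coordinates of the local state, and convolve with the corresponding entry of $F$. For every value of $\mathbf x(0)$ this gives
$$\|\bar u_i\|_{\mathcal L_p}+\|\bar\zeta_i\|_{\mathcal L_p}\le c\big(\|\zeta_0\|_{\mathcal L_p}+\|\mathbf x(0)\|_p\big).\tag{C.2}$$
Since $\bar\zeta_i$ is affine in $\mathbf x(0)$, evaluating at $\mu_{\mathbf x}(0)$ proves the first bound in (4).

Inequality (C.2) also holds with exponent 2. So the linear parts of $\bar u_i(k)$ and $\bar\zeta_i(k)$, as functions of $\mathbf x(0)$, have Euclidean norm at most $c$. With $\Lambda=P_d+\|P_{\mathbf x}(0)\|_\infty+a_p^2$, we conclude that
$$\operatorname{var}\bar\zeta_i(k)\le c\|P_{\mathbf x}(0)\|_\infty,\qquad\mathcal E\bar u_i(k)^2\le c\Lambda,\qquad\mathcal E\|x_i(0)\|_2^2\le c\Lambda.\tag{C.3}$$

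**Step 3: variance of the tracking error.** Put $\tilde u_i=u_i-\bar u_i$, so that $\tilde u_0=0$. Then
$$\tilde u_i=\mathbf T_i\tilde u_{i-1}+\alpha_i,\qquad\zeta_i-\bar\zeta_i=\mathbf R_i\tilde u_{i-1}+\beta_i,\tag{C.4}$$
where
$$\begin{aligned}\alpha_i&=(\mathbf T_i-T)\bar u_{i-1}+(\mathbf F_i-F)x_i(0)+\mathbf S_id_i,\\ \beta_i&=(\mathbf R_i-R)\bar u_{i-1}+(\mathbf Z_i-Z)x_i(0)+\mathbf U_id_i.\end{aligned}$$

We first show that $\alpha_i\preceq c\Lambda$ and $\beta_i\preceq c\Lambda$, treating the three terms in turn.

- By (A.2) and (C.3), the covariance of the first term at times $k,k'$ is at most $c\Lambda\lambda^{|k-k'|}$ in modulus. Fact (F2) gives the bound.
- The second term has expected energy at most $c\Lambda$, so Cauchy–Schwarz gives the bound.
- The noise, set to zero for $k<0$, satisfies $d_i\preceq P_d\max\Phi$. Lemma 1(a) gives the bound for the third term.

We next improve the bound on $\alpha_i$ at low frequencies. Run the $i$-th loop with inputs $\bar u_{i-1}$ and $d_i$ from the state $x_i(0)$. Its signals satisfy the time-invariant equation (2). Their conditional means given $\mathbf x(0)$ satisfy (2) as well, with the same predecessor input and the same initial data. The differences of the outputs are $\alpha_i$ and $\beta_i$, so $\beta_i=-LH\alpha_i$ from zero initial state. By (A.3),
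$$\mathsf n\alpha_i=-\nabla^2\mathsf d\beta_i.$$
Since $\mathsf n(1)\ne0$, there are polynomials $\mathsf a,\mathsf b$ in $z^{-1}$ with $\mathsf a\mathsf n+\mathsf b\nabla^2=1$. Therefore
$$\alpha_i=\nabla^2(\mathsf b\alpha_i-\mathsf a\mathsf d\beta_i),\qquad\text{and so}\qquad\alpha_i\preceq c_1\Lambda\omega^4$$
for a fixed constant $c_1$.

The process $\tilde u_{i-1}$ has conditional mean zero given $(\mathbf x(0),\theta_i,d_i)$, and these variables determine $\mathbf T_i$ and $\alpha_i$. Hence $\mathbf T_i\tilde u_{i-1}$ and $\alpha_i$ are orthogonal. If $\tilde u_{i-1}\preceq c_1\Lambda\phi^\star$, then Lemma 1(a) and (B.2) give
$$\tilde u_i\preceq c_1\Lambda(\Pi_T\phi^\star+\omega^4)=c_1\Lambda\phi^\star.$$
By induction, this holds for every $i$. Finally, (C.3) and (C.4) yield
$$P_{\zeta_i}(k)=\operatorname{var}\bar\zeta_i(k)+\mathcal E\big(\zeta_i(k)-\bar\zeta_i(k)\big)^2\le c\|P_{\mathbf x}(0)\|_\infty+c\Lambda\Big(1+\int\Pi_R\phi^\star\Big).$$
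The integral is finite, so this is the second bound in (4).

**Step 4: necessity.** Assume (i). Then (C0) holds by definition, and Lemma 1(c) and Theorem 2 give (C1) and (C2). In particular $\kappa_2\ge0$.

Suppose (C3) fails, so that $p\ne2$, $\kappa_2=0$ and $\kappa_3\ne0$. If $\mu_{\mathbf x}(0)=0$, then $\mu_{\zeta_{l+1}}=RT^l\zeta_0$. It suffices to show that the $\ell^p$ gain of $RT^l$ is unbounded in $l$. The mechanism is the dispersive growth studied in [12].

The gain of a summable convolution kernel on $\ell^p(\mathbb Z)$ is approached by finitely supported inputs, and these can be shifted to $k\ge0$. Allowing complex inputs changes the gain by at most a factor of two. The gains for conjugate exponents agree, so we may assume $1\le p<2$.

Fix a nonzero smooth function $\vartheta$ supported in $[1,2]$. For large $l$, define $f_l$ by $\hat f_l(\omega)=\vartheta(l^{1/4}\omega)$, and put $o_l=RT^lf_l$. The sequence $f_l(k)$ equals $l^{-1/4}$ times a fixed Schwartz function of $l^{-1/4}k$. Hence
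$$\|f_l\|_{\mathcal L_p}^p\le c\,l^{(1-p)/4}.$$
On the support of $\hat f_l$, (8) gives $|T|^l\ge c$, and (B.1) gives $|R|\ge c$. By Parseval's identity, $\|o_l\|_{\mathcal L_2}^2\ge c\,l^{-1/4}$.

On the same support, the derivative of $|T|^l$ is $O(l\omega^3)=O(l^{1/4})$. So the amplitude $R|T|^l\hat f_l$ has uniformly bounded total variation. The phase $l\arg T+k\omega$ has second derivative $l(\kappa_3\omega+O(\omega^2))$, whose modulus is at least $c\,l^{3/4}$ for every $k$. By (F3), $\|o_l\|_{\mathcal L_\infty}\le c\,l^{-3/8}$.

Since $\|o_l\|_{\mathcal L_2}^2\le\|o_l\|_{\mathcal L_\infty}^{2-p}\|o_l\|_{\mathcal L_p}^p$, we obtain
$$\frac{\|o_l\|_{\mathcal L_p}^p}{\|f_l\|_{\mathcal L_p}^p}\ge c\,l^{(2-p)/8}\longrightarrow\infty.$$
This contradicts (4). ∎

## Appendix D. Proofs of Corollaries 4 and 5

**Corollary 4.** If (4) holds, the bound on $P_{\zeta_1}$ makes the impulse response of $HT$ square summable. Since $HT$ is rational and $1/H$ is stable, $T$ is stable.

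Write $L=n_L/d_L$ in lowest terms. The characteristic polynomial of (3) is $\Delta=zd_L+((1+h)z-h)n_L$, and $T=zn_L/\Delta$. A cancellation can occur only at $z=0$. So stability of $T$ is equivalent to (C0).

All the $\Gamma_W$ vanish, so (C2) holds trivially and Theorem 3 gives the equivalence. In Step 3, $\alpha_i=Sd_i$ and $\beta_i=Ud_i$. Thus $\Lambda$ can be replaced there by $P_d$, which gives $c'=0$. The state coordinates of [1] give a free response $\sum_lT^l\,zC(zI-A)^{-1}\xi_{i-l}(0)$, with $(A,B,C)$ a minimal realization of $T$. Step 2 applies to it unchanged, so the result also holds in those coordinates.

Strict properness gives $\|S\|_2^2=1+\|HT\|_2^2$. Hence (9) becomes
$$P_\infty/P_d=\|HT\|_2^2+\|TS/M\|_2^2=\|HT\|_2^2+\|S/M\|_2^2-\|S\|_2^2=J.\tag{D.1}$$
∎

**Corollary 5.** By the classical criterion for a loop with one i.i.d. multiplicative noise [16,17], (C0) holds if and only if $\rho(\mathcal EA_\theta)<1$ and $\sigma^2\|W_{\varsigma\eta}\|_2^2<1$.

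Assume this, and apply the input $v(k)=e^{j\nu k}$ with $d=0$. The variable $\theta(k)$ is independent of $\varsigma(k)$ and of the past. So $\eta$ is white, with mean zero and variance $\sigma^2\mathcal E|\varsigma|^2$, and
$$\mathcal E|\varsigma|^2=|W_{\varsigma v}(e^{j\nu})|^2+\sigma^2\|W_{\varsigma\eta}\|_2^2\,\mathcal E|\varsigma|^2.$$
The fluctuation of $u$ is $W_{u\eta}\eta$. Therefore
$$\Gamma_T(\omega,\nu)=\frac{\sigma^2\,|W_{u\eta}(e^{j\omega})|^2\,|W_{\varsigma v}(e^{j\nu})|^2}{1-\sigma^2\|W_{\varsigma\eta}\|_2^2}.$$
Under (C1), the operator $\mathcal Q$ has rank at most one, and
$$\rho(\mathcal Q)=\frac{\sigma^2\|W_{\varsigma v}W_{u\eta}/M\|_2^2}{1-\sigma^2\|W_{\varsigma\eta}\|_2^2}.$$
Theorem 3 now gives the criterion (10).

For $u=(1+\theta)e$ we have $\varsigma=e$ and
$$u=Tv+S(d+\eta),\qquad\zeta=Tv-HT(d+\eta).$$
So $W_{\varsigma\eta}=-HT$, $W_{\varsigma v}=T$ and $W_{u\eta}=S$. By (D.1), inequality (10) reads $\sigma^2J<1$.

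If $\Phi=1$, then in the stationary regime $d_i+\eta_i$ is white and uncorrelated with $u_{i-1}$. Its variance is $V_i=P_d+\sigma^2(P^\infty_{\zeta_i}+P_d)$. Hence
$$\phi_i=|T|^2\phi_{i-1}+|S|^2V_i,\qquad P^\infty_{\zeta_i}=\int|T|^2\phi_{i-1}+\|HT\|_2^2V_i.$$
Letting $i\to\infty$ and using (D.1) gives $P_\infty=J\big(P_d+\sigma^2(P_\infty+P_d)\big)$. Solving for $P_\infty$ completes the proof. ∎

## References

[1] F. J. Vargas, M. A. Gordon, A. A. Peters, A. I. Maass. On stochastic string stability with applications to platooning over additive noise channels. arXiv:2403.05718, 2024.

[2] S. Feng, Y. Zhang, S. E. Li, Z. Cao, H. X. Liu, L. Li. String stability for vehicular platoon control: Definitions and analysis methods. *Annual Reviews in Control*, 47:81–97, 2019.

[3] F. Sanhueza, M. Gordon, M. Wang, J. Chen, A. Peters, F. Vargas. String stability for predecessor-leader following platoons with additive noise channels. *Proc. 64th IEEE Conference on Decision and Control*, 3369–3374, 2025.

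[4] M. A. Gordon, F. J. Vargas, A. A. Peters. Mean square stability conditions for platoons with lossy inter-vehicle communication channels. *Automatica*, 147, 2023. arXiv:2205.14582.

[5] F. Acciani, P. Frasca, G. Heijenk, A. Stoorvogel. Stochastic string stability of vehicle platoons via cooperative adaptive cruise control with lossy communication. arXiv:1905.04779.

[6] W. B. Qin, M. M. Gomez, G. Orosz. Stability and frequency response under stochastic communication delays with applications to connected cruise control design. *IEEE Trans. Intelligent Transportation Systems*, 18(2):388–403, 2017.

[7] A. I. Maass, F. J. Vargas, A. A. Peters, J. I. Yuz. Stochastic $\mathcal L_p$ string stability analysis in predecessor-following platoons under packet losses. arXiv:2403.11043, 2024.

[8] F. Aguilera, V. Jaque, A. A. Peters, A. I. Maass. Expected string stability of human-led vehicle platoons under stochastic communication delays. arXiv:2606.06406, 2026.

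[9] P. A. Bello. Characterization of randomly time-variant linear channels. *IEEE Trans. Communications Systems*, 11(4):360–393, 1963.

[10] J. E. Littlewood. On inequalities in the theory of functions. *Proc. London Mathematical Society (2)*, 23:481–519, 1925.

[11] V. Thomée. Stability of difference schemes in the maximum-norm. *J. Differential Equations*, 1:273–292, 1965.

[12] P. Brenner, V. Thomée, L. B. Wahlbin. *Besov Spaces and Applications to Difference Methods for Initial Value Problems*. Lecture Notes in Mathematics 434, Springer, 1975.

[13] M. G. Krein, M. A. Rutman. Linear operators leaving invariant a cone in a Banach space. *Uspekhi Matematicheskikh Nauk*, 3(1):3–95, 1948.

[14] E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.

[15] O. L. V. Costa, M. D. Fragoso, R. P. Marques. *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

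[16] J. C. Willems, G. L. Blankenship. Frequency domain stability criteria for stochastic systems. *IEEE Trans. Automatic Control*, 16(4):292–299, 1971.

[17] N. Elia. Remote stabilization over fading channels. *Systems & Control Letters*, 54(3):237–249, 2005.
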